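# Minimax simultaneous confidence bands with partially missing covariates: the design density is not ancillary

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how narrow a simultaneous confidence band for a twice differentiable regression function can be when the covariate is missing at random. Unlike for complete data, the answer depends on the smoothness of the design density. We find the minimax width, including its constant, for every bound on the curvature of that density. Inverse probability weighting attains it if and only if the bound reaches an explicit threshold. Below the threshold, the optimum is attained by subtracting a weighted density estimator from the weighted local linear fit. When a certain squared correlation is at most $1/2$, one band is honest over all Lipschitz designs and has the minimax constant for all curvature bounds at once. When the selection probability vanishes at a point, design smoothness can also change the minimax rate, which we find with its logarithmic factors.

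*Key words and phrases:* Adaptation, Inverse probability weighting, Minimax constant, Missing at random, Optimal recovery, Simultaneous confidence band.

## 1. Introduction

A simultaneous confidence band (SCB) is used to judge the shape of a regression curve, and a narrower band excludes more shapes. For fully observed data the best uniform accuracy is known, constant included; see Korostelev (1993), Donoho (1994) and, for random designs and bands, Gaïffas (2007). The constant involves the value of the design density but not its smoothness, as one expects when the covariates are ancillary.

Consider $n$ independent copies of $(X,Y,\delta)$, where $X$ has density $f$ on $[0,1]$ and

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad P(\delta=1\mid X,Y)=\pi(Y).$$

Only $(\delta_i,\delta_iX_i,Y_i)$ is observed, so the covariate is missing at random (MAR). Wang et al. (1998) studied local linear regression with weights $\delta_i/\pi(Y_i)$. Cai et al. (2020) derived the limit law of its maximal deviation and constructed an SCB. They also proved oracle efficiency, in the sense that a parametric estimate of $\pi$ does as well as $\pi$ itself. Other bands for incomplete data are given by Al-Sharadqah and Mojirsheibani (2018) and Breunig and Haan (2018). For integrated squared error, Efromovich (2011) obtained the minimax rate under MAR, and the sharp constant when covariates are missing completely at random. We know of no sharp constant for bands under MAR.

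Oracle efficiency compares two versions of one estimator, and leaves open whether the oracle's band is the narrowest. There is a reason to doubt it. The covariates of the complete cases have subdensity $f(x)E\{\pi(Y)\mid X=x\}$. A bump in $m$ changes the second factor, so it leaves a trace in the number of complete cases nearby. This trace is informative unless $f$ can imitate it. Cai et al. (2020) compute a weighted estimator of $f$, but use it only in their standard error.

In this paper we find exactly how much the trace is worth. We obtain the minimax width as a function of the smoothness of $f$, and show that in a wide range this smoothness need not be known. We also treat selection probabilities that vanish at a point, as in length-biased sampling (Cristóbal and Alcalá (2000)).

Several ingredients are classical. The covariate law is known to be informative in parametric regression with response-dependent sampling (Robins et al. (1995), Lawless et al. (1999)). A sum of weights is a standard control variate (Deville and Särndal (1992), Hesterberg (1995)). The duality between kernels and least favorable perturbations follows Donoho (1994), and the prior with independent signs follows Korostelev (1993).

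Section 2 states the results and describes the bands. Section 3 evaluates the gain in two examples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Main Results

### 2.1 The narrowest SCB for the mean function

Put $h=(\log n/n)^{1/5}$, $G_h=h^{-1}G(\cdot/h)$, $w_i=\delta_i/\pi(Y_i)$ and $\hat w_i=\delta_i/\hat\pi(Y_i)$. Define

$$v_j(x)=E\{\varepsilon^j/\pi(Y)\mid X=x\}\quad(j=0,1,2),\qquad r(x)=\frac{v_1(x)}{\{v_0(x)v_2(x)\}^{1/2}}.$$

Since $v_1$ is the conditional covariance of $Y$ and $1/\pi(Y)$, one has $r=0$ for constant $\pi$ and $r\ne0$ for strictly monotone $\pi$.

A *pair* $(K,J)$ consists of bounded, even, compactly supported functions with $\int K=1$ and $\int J=0$. With $u_i=(X_i-x)/h$, let $\hat m_K(x)$ be the value of $\beta_0$ solving

$$\sum_{i=1}^n\hat w_i\begin{pmatrix}K(u_i)\\u_i|K(u_i)|\end{pmatrix}(Y_i-\beta_0-\beta_1u_i)=0.\tag{1}$$

For $K\ge0$ this is the estimator of Cai et al. (2020). Let $\hat f_G(x)=n^{-1}\sum_i\hat w_iG_h(X_i-x)$ and $\hat f=\hat f_U$, where $U$ is the uniform density on $[-1,1]$. Our bands are built from

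$$\hat m_{K,J}(x)=\hat m_K(x)-\hat f_J(x)/\hat f(x).$$

We write $|g''|\le L$ when $g'$ is $L$-Lipschitz. Fix $\pi$, constants $L>0$ and $C_0>1$, and an interval $[a_0,b_0]\subset(0,1)$. We make the following assumptions.

(A1) *$|m|\le C_0$ and $|m''|\le L$.*

(A2) *$f\ge1/C_0$, and $f,v_0,v_1,v_2$ are $C_0$-Lipschitz.*

(A3) *$\operatorname{var}(\varepsilon\mid X)\ge1/C_0$ and $E\{(1+|\varepsilon|)^3/\pi^2(Y)\mid X\}\le C_0$.*

(A4) *$\max_{i:\delta_i=1}|\pi(Y_i)/\hat\pi(Y_i)-1|=o_p(h^2)$, uniformly over the laws satisfying (A1)–(A3).*

As in Cai et al. (2020), the error law is unspecified and may depend on $x$. Assumption (A3) does not require $\pi$ to be bounded below, and it allows logistic selection with normal errors. Assumption (A4) holds for known $\pi$, and for a uniformly root-$n$ consistent $\hat\pi$ when $\pi$ is bounded below. Note that

$$v_2(1-r^2)=\min_bE\{(\varepsilon-b)^2/\pi(Y)\mid X=x\}\ge1/C_0.$$

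Hence $(f,v_0,v_1,v_2)$ takes values in a compact set on which $f,v_0,v_2>0$ and $|r|<1$.

Let $\mathcal P_\infty$ be the class of laws satisfying (A1)–(A3). For $0<M<\infty$, let $\mathcal P_M$ be the subclass with $|f''|\le M$. Let $\mathcal P_0$ be the subclass in which $f$ is smoother than $m$, namely $|f''(x)-f''(x')|\le C_0|x-x'|^\varsigma$ for a fixed $\varsigma\in(0,1]$.

A band is *honest* over a class if its smallest probability of covering $m$ on $[a_0,b_0]$ is at least $1-\alpha-o(1)$. Its half-width is denoted by $\hat H(x)$. All $o$ and $o_p$ terms are uniform in $x$ and over the class in question.

The minimax constant comes from an extremal problem in two functions. For $|r|<1$ and $0\le\nu\le\infty$, let

$$Q_r(g,\phi)=\int_{\mathbb R}\frac{g^2-2rg\phi+\phi^2}{1-r^2},\qquad \Lambda(r,\nu)=\sup\{g(0):|g''|\le1,\ |\phi''|\le\nu,\ Q_r(g,\phi)\le1\}.$$

Here $g$ perturbs the mean function and $\phi$ perturbs the design. The complete-data constant of Donoho (1994) is $A=\Lambda(0,0)$. Define

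$$W_M(x)=\Lambda\{r(x),\nu(x)\}\,L^{1/5}\left\{\frac{2v_2(x)}{5f(x)}\right\}^{2/5},\qquad \nu(x)=\frac{M}{Lf(x)}\left\{\frac{v_2(x)}{v_0(x)}\right\}^{1/2}.$$

**Theorem 1.** *Under Assumptions (A1)–(A4), for each $M\in[0,\infty]$ there is a band whose coverage probability tends to one uniformly over $\mathcal P_M$, and which satisfies $\hat H(x)\le h^2\{W_M(x)+o_p(1)\}$ on that class.*

The converse holds locally. Let $I\subset[a_0,b_0]$ be a nondegenerate interval. Call a law *interior on $I$* if:

- it satisfies (A1)–(A3) with a constant smaller than $C_0$;
- its $m$ and $f$ are linear on $I$;
- $(X,Y)$ has a density, continuous in $x$, with respect to the product of Lebesgue measure and a $\sigma$-finite measure.

Discrete responses are thus allowed.

**Theorem 2.** *Let $M\in[0,\infty]$ and let $P_0\in\mathcal P_M$ be interior on $I$. For every band honest over $\mathcal P_M$ and every $\eta>0$, there are laws $P_n\in\mathcal P_M$ such that*

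$$\liminf_{n\to\infty}P_n\left\{\sup_{x\in I}\frac{\hat H(x)}{h^2W_M(x)}\ge1-\eta\right\}\ge1-\alpha,$$

*where $W_M$ is computed under $P_0$. Moreover, $dP_n/dP_0\to1$ uniformly, and $Y$ has the same law under $P_n$ and $P_0$.*

The bound persists when $\pi$ and the law of $Y$ are known. No imputation or augmentation scheme can improve on it. The next result evaluates the constant.

**Proposition 1.** *The function $\Lambda$ is continuous and has the following properties.*

*(a) $\Lambda(r,\nu)\le A$, with equality if and only if $\nu\ge|r|$. Also $\Lambda(r,0)=A(1-r^2)^{2/5}$.*

*(b) Let $\lambda=\min(\nu/|r|,1)$, with $\lambda=1$ if $r=0$, and*

$$\Theta=\left\{(1-r^2)^{2/3}(1-\lambda r^2)^{1/3}+r^2\lambda^{1/3}\right\}^{3/5}.$$

*Then $(225/529)^{1/5}\,\Theta\le A\Theta\le\Lambda(r,\nu)\le(225/512)^{1/5}\,\Theta$.*

The outer bounds in (b) differ by less than $0.7\%$. The band of Theorem 1 for $M=\infty$ uses only $J=0$, that is, inverse probability weighting with optimized kernel and bandwidth. We therefore have the following corollary.

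**Corollary 1.** *The half-width $h^2W_\infty(x)$ of the optimized weighted local linear band equals the minimax half-width $h^2W_M(x)$ if and only if*

$$M\ge M^*(x):=Lf(x)|v_1(x)|/v_2(x).$$

*Over $\mathcal P_0$, the minimax half-width is smaller by the factor $\{1-r^2(x)\}^{2/5}$.*

Thus weighting is minimax when the design has only one derivative, as Cai et al. (2020) assume. It is not minimax over smooth designs, such as the uniform design of their simulations.

### 2.2 Adaptation to the design

In practice $M$ is unknown. Honest procedures usually cannot adapt to unknown smoothness (Low (1997), Genovese and Wasserman (2008)). For a scalar parameter, exploiting a doubtful restriction also raises the worst-case risk (Armstrong et al. (2023)). Here adaptation can be free.

**Theorem 3.** *(a) Under Assumptions (A1)–(A4), there is one band whose coverage probability tends to one uniformly over $\mathcal P_\infty$, and which satisfies $\hat H(x)\le h^2\{W_\infty(x)+o_p(1)\}$ on that class. For every $M\in[0,\infty]$, the same band satisfies, over $\mathcal P_M$,*

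$$\hat H(x)\le h^2\{W_M(x)+o_p(1)\}\qquad\text{at all }x\text{ with }r^2(x)\le1/2.$$

*(b) If a band is honest over $\mathcal P_\infty$ and $P_0$ is interior on $I$, then for every $\eta>0$,*

$$\liminf_{n\to\infty}P_0\left\{\sup_{x\in I}\frac{\hat H(x)}{h^2W_\infty(x)}\ge\frac12-\eta\right\}\ge1-2\alpha.$$

Part (b) shows that some restriction on $r$ is needed, since $W_0<W_\infty/2$ when $r^2>1-2^{-5/2}$.

The band in (a) tests each bound $M$ before using it. A design that violates the bound but passes the test can have a large bias at only a few locations. The maximal noise over those locations is then small enough to make room for the bias. This trade-off between the size and the number of signals is familiar from sparse detection (Donoho and Jin (2004)).

### 2.3 Vanishing selection probabilities

Now let $Y\in[0,1]$, and let $\pi$ be known with $\pi(y)\asymp y^\gamma$ for some $\gamma>0$. For $t>0$, let $\mathcal R_t$ consist of the laws with joint Lebesgue density at most $C_0$, $f\ge1/C_0$, $|m''|\le L$, and Hölder norm $\|f\|_{C^t}\le C_0$. Put

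$$\rho_n(s,a)=\begin{cases}(\log n/n)^{s/\{1+s\max(a,2)\}},&a\ne2,\\(\log^2n/n)^{s/(1+2s)},&a=2,\end{cases}$$

$$\rho_n^*=\rho_n\{\max(t,2),1+\gamma\}+\rho_n\{2,(1+\gamma)/2\}.\tag{2}$$

**Theorem 4.** *There are constants $c,C>0$ with the following properties. Some band of half-width $C\rho_n^*$ has coverage probability tending to one uniformly over $\mathcal R_t$. Every band honest over $\mathcal R_t$ satisfies*

$$\liminf_{n\to\infty}\sup_{P\in\mathcal R_t}P\{\sup_x\hat H(x)\ge c\rho_n^*\}\ge1-\alpha.$$

*On the subclass $f\equiv1$, both statements hold with the first term of (2) deleted.*

Under length-biased selection, $\gamma=1$, the rate is $(\log^2n/n)^{2/5}$ for $t\le2$ and $(\log n/n)^{2/5}$ for $t>2$. For $1<\gamma<3/2$, the complete-data rate is attainable exactly when $t\ge2/(3-2\gamma)$. For $\gamma=2$, the exponent is $2/7$ if $t\le2$, $t/(3t+1)$ if $t>2$, and $2/5$ if the design is known to be uniform.

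### 2.4 Implementation

We now describe the bands of Theorems 1 and 3. Define

$$B(K)=\sup_{|g''|\le1}\left|\int Kg-g(0)\right|,\qquad B_0(J)=\sup_{|\phi''|\le1}\left|\int J\phi\right|,$$

$$\sigma_{K,J}^2(x)=\frac{2}{5f(x)}\int\{v_2(x)K^2-2v_1(x)KJ+v_0(x)J^2\},$$

$$D_M(K,J;x)=LB(K)+MB_0(J)/f(x)+\sigma_{K,J}(x).$$

For $0<M<\infty$, every pair is called *$M$-admissible*. For $M=0$ we also require $\int u^2J(u)\,du=0$. For $M=\infty$ we require $J=0$ and set $\infty\cdot0=0$. A hat indicates that $f$ and $v_j$ are replaced by $\hat f$ and

$$\hat v_j(x)=\{n\hat f(x)\}^{-1}\sum_i\hat w_i^2U_h(X_i-x)\{Y_i-\hat m_U(x)\}^j.$$

Band limits are computed on a grid $\mathcal G$ of $\lceil h^{-1}\log n\rceil$ equally spaced points from $a_0$ to $b_0$, and interpolated linearly.

Fix a tolerance $\eta>0$. For Theorem 1, intersect the bands

$$\hat m_{K,J}(x)\pm h^2\{\hat D_M(K,J;x)+\eta\}\tag{3}$$

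over a finite list of $M$-admissible pairs. For Theorem 3, take a finite list of admissible triples $(K,J,M)$, and accept a triple if

$$|\hat f_J(x)|/\hat f(x)\le h^2\{MB_0(J)/\hat f(x)+\hat\sigma_{0,J}(x)+\eta\}\quad\text{for all }x\in\mathcal G.\tag{4}$$

Then intersect, over the accepted triples, the bands

$$\hat m_{K,J}\pm h^2\{LB(K)+MB_0(J)/\hat f+(1+\eta)\max(\hat\sigma_{K,J},\hat\sigma_{0,J})+3\eta\}.\tag{5}$$

The lists are chosen in the Appendix, and $\eta$ is finally sent to zero slowly.

For $\lambda>0$, the upper bound in Proposition 1(b) comes from Epanechnikov kernels with two bandwidths. With subscripts now denoting bandwidths, the corresponding estimator is

$$\hat m_{h_1}-\frac{v_1}{v_0}\,\frac{\hat f_{h_1}-\hat f_{h_2}}{\hat f},\qquad h_1=h_0\left(\frac{1-r^2}{1-\lambda r^2}\right)^{1/3},\quad h_2=\frac{h_0}{\lambda^{1/3}},\quad h_0^5=\frac{3v_2\log n}{2nfL^2\Theta^{5/3}}.$$

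## 3. Numerical Examples

The figures below are computed from the asymptotic formulas, not from simulations. Passing from $W_\infty$ to $W_0$ is equivalent, to first order, to multiplying $n$ by $1/(1-r^2)$.

First take $N(0,\sigma^2)$ errors and logistic selection with coefficients $(\alpha_0,\alpha_1)$. With $\kappa=\alpha_1^2\sigma^2>0$ and $a=\exp\{-\alpha_0-\alpha_1m(x)+\kappa/2\}$,

$$r^2=\frac{a^2\kappa}{(1+a)(1+a+a\kappa)}<\frac{\kappa}{1+\kappa}.$$

Adaptation is therefore free whenever $|\alpha_1|\sigma\le1$. This includes both logistic mechanisms in Case 1 of Cai et al. (2020). At the minimum of their mean function, the gain equals about $14\%$ more observations.

Next take a binary response with $\pi(1)=1$ and $\pi(0)=p$, as in a two-phase case-control study. Then $|r|$ is largest at $m(x)=1/2$, where it equals $(1-p)/(1+p)$. Adaptation is free for $p\ge3-2\sqrt2\approx0.17$.

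**Table 1.** Gains for a binary response at $m(x)=1/2$.

| $p$ | $r^2$ | $\Theta$ at $M=M^*/10$ | $W_0/W_\infty$ | $1/(1-r^2)$ |
|---|---|---|---|---|
| 1/2 | 0.11 | 0.98 | 0.95 | 1.1 |
| 1/5 | 0.44 | 0.92 | 0.79 | 1.8 |
| 1/20 | 0.82 | 0.80 | 0.51 | 5.5 |

## 4. Concluding Remarks

With covariates missing at random, design smoothness enters the minimax constant of an SCB, and it can enter the rate when the weights have infinite variance.

The results have several limits. They are first-order, and they treat $L$ as known. The constant in Theorem 2 uses the freedom of the error law to vary with $x$, so it need not apply under a parametric error model. For $0<\nu<|r|$ we have characterized $\Lambda$ and bracketed it, but have not found a closed form. Finally, Theorem 3 does not locate the largest $r^2$ for which adaptation to all $M$ is free.

## Appendix

We write $N=n^{1/5}$, so that $|\mathcal G|=N^{1+o(1)}$ and $nh^5=5\log N$. The letter $C$ denotes constants that do not depend on $n$, $x$ or the law.

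### A.1 Three lemmas

Let

$$S_r^2(K,J)=\int(K^2-2rKJ+J^2)=(1-r^2)\|K\|_2^2+\|J-rK\|_2^2.$$

The norms $S_r$ and $Q_r^{1/2}$ are dual under the pairing $\int(Kg-J\phi)$.

**Lemma A.1.** *For $\nu<\infty$, the supremum defining $\Lambda(r,\nu)$ is attained, and*

$$\Lambda(r,\nu)=\inf_{(K,J)}\{B(K)+\nu B_0(J)+S_r(K,J)\}.\tag{A.1}$$

*For every $M$, $W_M(x)$ is the infimum of $D_M(K,J;x)$ over $M$-admissible pairs. If $r^2(x)\le1/2$, one may further require $\sigma_{0,J}(x)\le\sigma_{K,J}(x)$.*

**Proof of Lemma A.1.** The identity

$$g(0)=\left\{g(0)-\int Kg\right\}+\int J\phi+\int(Kg-J\phi)$$

gives "$\le$" in (A.1). For the converse, note that $\int Ug-g(0)=\int k_0g''$ with $k_0(u)=(1-|u|)_+^2/4$. Equip $L^1\times L^1\times L^2\times L^2$ with the seminorm

$$\|(k,j,K,J)\|=\|k\|_1+\nu\|j\|_1+S_r(K,J).$$

Let $d$ be the distance from $z_0=(k_0,0,U,0)$ to the subspace $F=\{(a,b,a'',b''):a,b\in C_c^\infty\}$. For $K=U+a''$ and $J=b''$, one has $B(K)\le\|k_0+a\|_1$ and $B_0(J)\le\|b\|_1$. By convexity, taking even parts does not increase the cost in (A.1). So the infimum is at most $d$.

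By the Hahn–Banach theorem, some linear functional dominated by the seminorm vanishes on $F$ and equals $d$ at $z_0$. It has the form

$$\int(\alpha_1k+\alpha_2j+gK-\phi J),\qquad |\alpha_1|\le1,\quad|\alpha_2|\le\nu,\quad Q_r(g,\phi)\le1.$$

Vanishing on $F$ means that $g''=-\alpha_1$ and $\phi''=\alpha_2$ as distributions. Thus $(g,\phi)$ is feasible, and $d=-\int k_0g''+\int Ug=g(0)$. This proves (A.1) and attainment.

Now put $b=\{2v_2/(5fL^2)\}^{1/5}$. Then

$$D_M\{K_b,(v_2/v_0)^{1/2}J_b;x\}=Lb^2\{B(K)+\nu B_0(J)+S_r(K,J)\},$$

and $W_M=Lb^2\Lambda$. This settles $0<M<\infty$.

For $M=0$, fix a bounded, even, compactly supported $J_0$ with $\int J_0=0$ and $\int u^2J_0=1$. Subtracting $(\int u^2J)\,\ell^{-3}J_0(\cdot/\ell)$ from $J$ makes the pair admissible. The change in $S_r$ vanishes as $\ell\to\infty$.

For $M=\infty$, the identity

$$Q_r(g,\phi)=\|g\|_2^2+\|\phi-rg\|_2^2/(1-r^2)\tag{A.2}$$

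gives $\Lambda(r,\nu)=A$ for $\nu\ge|r|$. Also, (A.1) at $r=0$ gives $A=\inf_K\{B(K)+\|K\|_2\}$.

Finally, replace $J$ by $cJ$, where $c\in[0,1]$ minimizes $S_r(K,cJ)$. This preserves admissibility and does not increase the cost. The new $J$ satisfies $\|J\|_2^2\le r\int KJ$. If $r^2\le1/2$, it follows that

$$S_r(0,J)=\|J\|_2\le|r|\|K\|_2\le(1-r^2)^{1/2}\|K\|_2\le S_r(K,J).\qquad\square$$

For the next lemma let $R_i=w_i(1+|\varepsilon_i|)$, $T=n^{0.35}$ and $\bar w_i=w_i1(R_i\le T)$. For bounded, compactly supported $K$ and $J$, not both zero, put

$$\zeta_i=\bar w_i\{K_h(X_i-x)\varepsilon_i-J_h(X_i-x)\},\qquad Z_{K,J}(x)=\frac{\sum_{i\le n}\zeta_i-nE\zeta_1}{nh^2f(x)\sigma_{K,J}(x)},$$

and set $Z_{0,0}=0$. The normalized biases are

$$b_K(x)=\frac{\int K(u)m(x+hu)\,du-m(x)}{h^2},\qquad d_J(x)=\frac{\int J(u)f(x+hu)\,du}{h^2f(x)}.$$

**Lemma A.2.** *Under Assumptions (A1)–(A4), uniformly for $z\ge0$ in a bounded set,*

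$$P\{|Z_{K,J}(x)|>z\}\le N^{-z^2+o(1)}.\tag{A.3}$$

*The estimators $\hat f$ and $\hat v_j$ are uniformly consistent on $\mathcal G$. For each pair, uniformly on $\mathcal G$,*

$$\hat f_J/(h^2f)=d_J-\sigma_{0,J}Z_{0,J}+o_p(1).\tag{A.4}$$

*Over laws with $\max_{\mathcal G}|d_J|\le C$, also*

$$(\hat m_{K,J}-m)/h^2=b_K-d_J+\sigma_{K,J}Z_{K,J}+o_p(1),\qquad |b_K|\le LB(K).\tag{A.5}$$

**Proof of Lemma A.2.** By (A3), $E(R_i^3\mid X_i)\le C_0$. So $\bar w_i=w_i$ for all $i$, except with probability at most $C_0nT^{-3}\to0$. Truncation changes the conditional first moments of $(w_i,w_i\varepsilon_i)$ by $O(T^{-2})=o(h^2)$, and the second moments by $O(T^{-1})$.

Since $E(w^2\varepsilon^j\mid X)=v_j(X)$, (A2) gives

$$E\zeta_1^2\sim\tfrac52h^{-1}f^2\sigma_{K,J}^2,\qquad\operatorname{var}Z_{K,J}\sim1/(2\log N).\tag{A.6}$$

The summands of $Z_{K,J}$ are bounded by $CTh^2/\log n=o(1/\log n)$. Bernstein's inequality yields (A.3), and hence $\max_{\mathcal G}|Z_{K,J}|\le1+o_p(1)$.

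Next consider an average $n^{-1}\sum_iG_h(X_i-x)V_i$, where $G$ is bounded with compact support and $V_i$ is a function of $x$ and the $i$th observation with $|V_i|\le CR_i^21(R_i\le T)$. By Bernstein's inequality it is within $O_p(Th^2)=o_p(1)$ of its mean, uniformly on $\mathcal G$. As $R_i\le R_i^2$, this covers averages that are linear in the weights. By (A4), replacing $\hat w_i$ with $w_i$ in such averages costs $o_p(h^2)$. Since $E(w\mid X)=1$, we obtain (A.4) and the consistency of $\hat f$.

After division by $nh$, the matrix of the system (1) converges uniformly to $f(x)\operatorname{diag}(1,\int u^2|K|)$. Write

$$Y_i=m(x)+hm'(x)u_i+h^2t_i+\varepsilon_i,\qquad |t_i|\le Lu_i^2/2.$$

The system reproduces the linear part exactly. Since $E(w\varepsilon\mid X)=0$, the remainder contributes $O_p(h^2)$ to both equations. Its contribution to the first is $h^2f\{b_K+\sigma_{K,0}Z_{K,0}+o_p(1)\}$. Therefore

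$$(\hat m_K-m)/h^2=b_K+\sigma_{K,0}Z_{K,0}+o_p(1).$$

Together with (A.4) and the linearity of $\sigma_{K,J}Z_{K,J}$ in $(K,J)$, this gives (A.5). Finally, $Y_i-\hat m_U(x)=\varepsilon_i+o_p(1)$ uniformly over $|X_i-x|\le h$, so the $\hat v_j$ are consistent. $\square$

All lower bounds rest on the next lemma. Here $dy$ denotes the dominating measure for $Y$.

**Lemma A.3.** *Let $P_0$ have density $p_0$. Let $I_1,\dots,I_k\subset[a_0,b_0]$ be disjoint intervals with $k\to\infty$ and $n\min_jP_0(\delta=1,X\in I_j)\gg\log k$. Let $\psi_j(x,y)$ vanish for $x\notin I_j$, and suppose that*

$$\int\psi_j(x,y)\,dx=0,\qquad|\psi_j|\le\theta p_0,\qquad n\iint\pi\psi_j^2/p_0\le2\beta\log k,$$

*where $\beta>0$ is fixed, $\theta\le1/2$ and $\limsup\beta(1+2\theta)<1$. Let $P_s$ have density $p_0+\sum_js_j\psi_j$.*

*(a) Suppose that changing $s_j$ from $-1$ to $1$ changes the mean function by at least $2\Delta$ at a point $x_j\in I_j$. Then every band honest over $\{P_s:s\in\{-1,1\}^k\}$ satisfies*

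$$\max_sP_s\{\max_j\hat H(x_j)\ge\Delta\}\ge1-\alpha-o(1).$$

*(b) If $\theta\to0$, the average over $j$ of the laws of the data under $p_0+\psi_j$ is at total variation distance $o(1)$ from their law under $P_0$.*

**Proof of Lemma A.3.** Neither the law of $Y$ nor $\varpi_j=P_s(\delta=1,X\in I_j)$ depends on $s$. So the likelihood ratio of the data against $P_0$ is $\prod_j\mathcal L_j^{s_j}$, where

$$\mathcal L_j^\pm=\prod_{i:\delta_i=1,\,X_i\in I_j}(1\pm z_i),\qquad z_i=(\psi_j/p_0)(X_i,Y_i).$$

Condition on the indices of the complete cases in each $I_j$, and on the data from all other cases. The law of this information is free of $s$. Given it, the $k$ cells are independent, and under $P_0$ the $z_i$ within a cell are i.i.d. and centered. By Chernoff's bound we may assume that the count in each cell $j$ is $n\varpi_j\{1+o(1)\}$. In each cell, therefore,

$$\textstyle\sum_iE_0z_i^2\le\{2\beta+o(1)\}\log k.\tag{A.7}$$

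(a) For $|z|\le\theta\le1/2$, one has $\log(1\pm z)\ge\pm z-(1+2\theta)z^2/2$. Both $\sum z_i$ and $\sum z_i^2$ have variance $O(\log k)$. Chebyshev's inequality and (A.7) give

$$E_0\min(\mathcal L_j^+,\mathcal L_j^-)\ge k^{-\beta(1+2\theta)-o(1)}.$$

Give $s$ the uniform prior. The signs are independent under the posterior. The less likely value of $s_j$ has posterior probability

$$e_j=\min(\mathcal L_j^+,\mathcal L_j^-)/(\mathcal L_j^++\mathcal L_j^-).$$

If $\max_j\hat H(x_j)<\Delta$, the band excludes at least one of the two possible values at each $x_j$. Its posterior coverage probability is then at most $\prod_j(1-e_j)$.

Under the mixture, the $e_j$ are conditionally independent with means $\frac12E_0\min(\mathcal L_j^+,\mathcal L_j^-)$. The expected product is thus at most $\exp\{-k^{1-\beta(1+2\theta)-o(1)}\}\to0$. The band covers with mixture probability at least $1-\alpha-o(1)$, and (a) follows.

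(b) Fix $1<p<\min(2,1/\beta)$. Expanding $(1+z)^p$ and using (A.7) gives $E_0(\mathcal L_j^+)^p\le k^{p(p-1)\beta+o(1)}$. For independent centered variables and $1\le p\le2$, one has $E|\sum V_j|^p\le2\sum E|V_j|^p$ (von Bahr and Esseen (1965)). Hence

$$E_0\Big|k^{-1}\sum_j\mathcal L_j^+-1\Big|^p\le k^{-(p-1)(1-p\beta)+o(1)}\to0.\qquad\square$$

### A.2 Proofs of the results in Section 2

**Proof of Proposition 1.** By (A.2), $\Lambda\le A$, with equality for $\nu\ge|r|$. So it suffices to consider $\nu\le1$. By (A.1), $\Lambda$ is upper semicontinuous. A maximizer multiplied by a constant in $(0,1)$ stays feasible for nearby $(r,\nu)$; note that $\phi=0$ if $\nu=0$. Thus $\Lambda$ is also lower semicontinuous.

(a) Rescaling gives

$$g(0)\le A\|g''\|_\infty^{1/5}\|g\|_2^{4/5},\tag{A.8}$$

with equality attainable for any positive values of the two norms. This yields the value of $\Lambda(r,0)$. If a maximizer has $g(0)=A$, then (A.2) and (A.8) force $\|g\|_2=\|g''\|_\infty=1$ and $\phi=rg$. Hence $\nu\ge|r|$.

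(b) The function equal to $1-u^2/2$ for $|u|\le1$ and to $(2-|u|)_+^2/2$ otherwise has $|g''|\le1$ and $\|g\|_2^2=23/15$. By (A.8), $A\ge(225/529)^{1/5}$.

By symmetry, continuity and (a), we may assume $0<\nu\le r$. Put $\mu=r\nu=\lambda r^2$ and $c^2=1-r^2$. For $e_1^2+e_2^2=1$, take $g=g_1+r\phi$, where $g_1$ and $\phi$ attain equality in (A.8) with

$$\|g_1''\|_\infty=1-\mu,\quad\|g_1\|_2=ce_1,\qquad\|\phi''\|_\infty=\nu,\quad\|\phi\|_2=e_2.$$

Then $|g''|\le1$ and $Q_r(g,\phi)=e_1^2+e_2^2=1$, while

$$g(0)=A\{(1-\mu)^{1/5}(ce_1)^{4/5}+\mu^{1/5}(re_2)^{4/5}\}.$$

By the equality case of Hölder's inequality, the maximum over $(e_1,e_2)$ is $A\Theta$.

For the upper bound, let $G(u)=\frac34(1-u^2)_+$, $K=G_a$ and $J=r(G_a-G_b)$ with $a\le b$. If $|\phi''|\le1$, its even part satisfies $|\phi_e(bu)-\phi_e(au)|\le(b^2-a^2)u^2/2$. So $B_0(J)\le r(b^2-a^2)/10$, and likewise $B(K)\le a^2/10$. By (A.1),

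$$\Lambda\le\frac{(1-\mu)a^2+\mu b^2}{10}+\left\{\frac35\left(\frac{c^2}{a}+\frac{r^2}{b}\right)\right\}^{1/2}.$$

Take $a=\ell\{c^2/(1-\mu)\}^{1/3}$ and $b=\ell(r^2/\mu)^{1/3}$, so that $a\le\ell\le b$. The bound becomes $\ell^2\Theta^{5/3}/10+\{3\Theta^{5/3}/(5\ell)\}^{1/2}$. At $\ell^5=15/(4\Theta^{5/3})$ it equals $(225/512)^{1/5}\Theta$. $\square$

**Proof of Theorem 1.** For an $M$-admissible pair and $P\in\mathcal P_M$,

$$|d_J|\le MB_0(J)/f+o(1).\tag{A.9}$$

For $M>0$ this follows from the definitions. For $M=0$, $J$ annihilates quadratics, so $d_J=O(h^\varsigma)$.

By Lemma A.2, $|\hat m_{K,J}-m|\le h^2\{D_M+o_p(1)\}$ on $\mathcal G$. Linear interpolation of $m$ has error $O(h^2/\log^2n)$. Hence (3) covers $m$ with probability tending to one, and has half-width $h^2\{D_M+\eta+o_p(1)\}$.

Both $D_M(K,J;\cdot)$ and $W_M$ are continuous functions of $(f,v_0,v_1,v_2)$. By Lemma A.1 and compactness, some finite list of pairs has $\min D_M\le W_M+\eta$ for all possible values of these arguments. The intersection of their bands has coverage tending to one and half-width at most $h^2\{W_M+2\eta+o_p(1)\}$. All bounds are uniform over $\mathcal P_M$, so we may let $\eta\to0$ sufficiently slowly. $\square$

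**Proof of Theorem 2.** Let $p_0,m_0,f_0$ belong to $P_0$. Fix $\beta\in(0,1)$ with $\beta^4>1-\eta$. Choose an interior point $x_0$ of $I$ at which the conditional moments are those of $p_0(x_0,\cdot)/f_0(x_0)$; almost every point qualifies. Write $f=f_0(x_0)$ and $W=W_M(x_0)$, and let

$$V=\begin{pmatrix}v_2&v_1\\v_1&v_0\end{pmatrix}$$

be evaluated at $x_0$.

*Step 1: the shape in $x$.* Take a maximizer $(g_*,\phi_*)$ from Lemma A.1, using $\nu=1$ if $M=\infty$. With $b=\{2v_2/(5fL^2)\}^{1/5}$, set

$$g=Lb^2g_*(\cdot/b),\qquad \phi=(v_0/v_2)^{1/2}Lb^2\phi_*(\cdot/b).$$

Then $g(0)=W$ and

$$|g''|\le L,\qquad|\phi''|\le M/f,\qquad f\int(g,\phi)V^{-1}(g,\phi)^T\le2/5.\tag{A.10}$$

These functions lie in $L^2$ and have bounded second derivatives, so they and their first derivatives are bounded. Multiply them by a wide smooth cutoff. Then subtract multiples of a much wider smooth density to make their integrals zero. These operations change $g(0)$ and increase the left sides of (A.10) by arbitrarily small amounts. After multiplication by a constant close to one, we obtain compactly supported $g,\phi$ satisfying (A.10), $\int g=\int\phi=0$ and $g(0)\ge\beta W$. If $M=0$, then $\phi\equiv0$ throughout.

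*Step 2: the shape in $y$.* Fix a small $\zeta>0$. For a closed interval $I'\subset I$ around $x_0$, let $\underline p(y)=\min_{x\in I'}p_0(x,y)$. We can choose $I'$ and a bounded function $q=(q_1,q_2)^T$ of $y$ so that

$$\int q_1\underline p\,dy=0,\qquad\left|f^{-1}\int q_2\underline p\,dy-1\right|\le\zeta,\qquad\int\pi qq^T\underline p\,dy\preceq(1+\zeta)fV^{-1},$$

and so that the functions $c_l(x)=\int\{y-m_0(x)\}q_l\underline p\,dy/f_0(x)$ satisfy $|c_1-1|\le\zeta$ and $|c_2|\le\zeta$ on $I'$.

Indeed, these relations hold with $\zeta=0$ for $I'=\{x_0\}$ and $q=V^{-1}(y-m_0(x_0),1)^T/\pi(y)$. Truncate this $q$ at a high level, take $I'$ short, and subtract a small constant from $q_1$ to restore the first relation. The other relations follow by dominated convergence, because $\underline p\uparrow p_0(x_0,\cdot)$ as $I'$ shrinks. We also arrange that $W_M\le W/\beta$ on $I'$.

*Step 3: the alternatives.* Choose $k\asymp1/h$ points $x_j$ such that the functions

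$$\psi_j(x,y)=\beta h^2\{g(u)q_1(y)+\phi(u)q_2(y)\}\underline p(y),\qquad u=(x-x_j)/h,$$

are supported on disjoint intervals $I_j\subset I'$ centered at $x_j$. Then $|\psi_j|\le Ch^2p_0$. For $s\in\{-1,0,1\}^k$, the design and mean of $P_s$ on $I_j$ are

$$f_s=f_0+s_j\beta h^2\phi(u)\int q_2\underline p\,dy,\qquad m_s=m_0+s_j\beta h^2\{g(u)c_1(x)+\phi(u)c_2(x)\}\frac{f_0}{f_s}.$$

The ratio $f_0/f_s$ is $1+O(h^2)$, with first derivative $O(h)$ and second derivative $O(1)$. Since $m_0$ and $f_0$ are linear on $I'$, for small $\zeta$ and large $n$ we have there

$$|m_s''|\le\beta\{(1+\zeta)L+\zeta\|\phi''\|_\infty\}+o(1)\le L,\qquad|f_s''|\le\beta(1+\zeta)M\le M.$$

If $M=0$, then $f_s=f_0$.

The functions $f_s-f_0$, $m_s-m_0$ and $\int\{y-m_0(x)\}^l\psi_j/\pi\,dy$, for $l=0,1,2$, have supremum norm and Lipschitz constant $O(h)$. Expanding $(y-m_s)^l$ shows that the same is true of the changes in $v_0,v_1,v_2$. The bounds in (A3) change by a factor $1+o(1)$. As $P_0$ is interior, $P_s\in\mathcal P_M$ for large $n$.

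*Step 4: conclusion.* Since $\underline p\le p_0$ on $I'$, Step 2 and (A.10) give

$$n\iint\pi\psi_j^2/p_0\le\tfrac25\beta^2(1+\zeta)nh^5\le2\beta\log k$$

for small $\zeta$ and large $n$. By Jensen's inequality $P_0(\delta=1\mid X)\ge1/v_0(X)\ge1/C_0$, so $n\varpi_j\asymp nh$. Also $s_j\{m_s(x_j)-m_0(x_j)\}\ge\beta^3h^2W$ for $s_j=\pm1$. Apply Lemma A.3(a) with $\Delta=\beta^3h^2W$, which is at least $\beta^4h^2W_M(x_j)$. $\square$

**Proof of Theorem 3(a).** We first show that, for each admissible triple,

$$\sup_{P\in\mathcal P_\infty}P\{\text{(4) holds and (5) fails to cover }m\}\to0.\tag{A.11}$$

For $J=0$ this follows as in Theorem 1. Otherwise define, on $\mathcal G$,

$$\xi(x)=\frac{\{|d_J(x)|-MB_0(J)/f(x)-2\eta\}_+}{\sigma_{0,J}(x)},\qquad\Sigma=\sum_{x\in\mathcal G}N^{-\{1-\xi(x)\}^2}.$$

These quantities are deterministic. For each $n$, every law falls into one of three cases.

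*Case 1: $\xi(x)>1$ for some $x$.* At that point $Z_{0,J}(x)=o_p(1)$ by (A.6). By (A.4), the inequality (4) fails there with probability tending to one.

*Case 2: $\xi\le1$ and $\Sigma\le N^{\eta^2/2}$.* By (A.3),

$$P\{|Z_{K,J}|>1-\xi+\eta\text{ somewhere on }\mathcal G\}\le N^{-\eta^2+o(1)}\Sigma\to0.$$

Outside this event,

$$\begin{aligned}|d_J|+\sigma_{K,J}|Z_{K,J}|&\le MB_0(J)/f+2\eta+\xi\sigma_{0,J}+(1-\xi+\eta)\sigma_{K,J}\\&\le MB_0(J)/f+2\eta+(1+\eta)\max(\sigma_{K,J},\sigma_{0,J}).\end{aligned}$$

Since $d_J$ is bounded, (A.5) applies. Thus (5) covers $m$ with probability tending to one.

*Case 3: $\xi\le1$ and $\Sigma>N^{\eta^2/2}$.* Extend the sample to an infinite i.i.d. sequence, and let $n^*$ be an independent Poisson variable with mean $n$. Define $Z^*$ like $Z_{0,J}$, but with the sum taken over $i\le n^*$.

With probability tending to one, $|n^*-n|\le n^{0.58}$. By Bernstein's inequality, also with probability tending to one,

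$$\max_{\mathcal G}\sum_{|i-n|\le n^{0.58}}|\zeta_i|\le C(n^{0.58}+Th^{-1}\log n)=o(nh^2).$$

Hence $\max_{\mathcal G}|Z^*-Z_{0,J}|=o_p(1)$.

For fixed real $c$, put $a=2c\log N/(nh^2f\sigma_{0,J})$. Then $a\zeta_1=o(1)$ uniformly, and (A.6) gives

$$\log EN^{2cZ^*}=nE(e^{a\zeta_1}-1-a\zeta_1)=\{c^2+o(1)\}\log N.$$

By the Gärtner–Ellis theorem (Dembo and Zeitouni (1998), Theorem 2.3.6), this limit for all $c$ implies $P(\pm Z^*>z)\ge N^{-z^2+o(1)}$ for $z\ge0$. The bound holds along every sequence of points and laws, so it is uniform in them. By monotonicity it is also uniform in $z\in[0,1]$.

Split $\mathcal G$ into $O(\log n)$ subgrids, within each of which the kernel windows are disjoint. On each subgrid the variables $Z^*(x)$ are independent. The points with $\xi=0$ contribute at most $|\mathcal G|/N=N^{o(1)}$ to $\Sigma$. So on some subgrid, the points with $\xi>0$ contribute at least $N^{\eta^2/2-o(1)}$.

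With probability at least $1-\exp\{-N^{\eta^2/2-o(1)}\}$, one of those points has $-\operatorname{sign}(d_J)Z^*>1-\xi$. At that point,

$$|d_J-\sigma_{0,J}Z^*|\ge MB_0(J)/f+\sigma_{0,J}+2\eta.$$

By (A.4), the triple is rejected with probability tending to one. This proves (A.11). Consequently, the intersection over any fixed finite list has coverage tending to one.

It remains to choose the list. Include the pairs used in Theorem 1 for $M=\infty$, which are always accepted. By Proposition 1(a), there is a constant $\bar M$ such that $W_M=W_\infty$ for $M\ge\bar M$. By uniform continuity, there is a finite set of values $M'$, including $0$, such that each $M\in(0,\bar M]$ has an $M'\ge M$ with $W_{M'}\le W_M+\eta$.

For each $M'$, the last assertion of Lemma A.1 and compactness give finitely many $M'$-admissible pairs with

$$\min\{LB(K)+M'B_0(J)/f+\max(\sigma_{K,J},\sigma_{0,J})\}\le W_{M'}+\eta\quad\text{whenever }r^2\le1/2.$$

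Include these triples. Let $P\in\mathcal P_M$ with $M\le\bar M$, and take the corresponding $M'$, with $M'=0$ if $M=0$. By (A.3), (A.4) and (A.9), its triples are accepted with probability tending to one. So $\hat H\le h^2\{W_M+C\eta+o_p(1)\}$ wherever $r^2\le1/2$, uniformly in $M$. Let $\eta\to0$ sufficiently slowly. $\square$

**Proof of Theorem 3(b).** Use the construction in the proof of Theorem 2 with $M=\infty$. Each density $p_0+\psi_j$ defines a law in $\mathcal P_\infty$, whose mean function exceeds $m_0$ at $x_j$ by at least $\beta^4h^2W_\infty(x_j)$.

Under each of these laws, the band contains at least one of the $k$ perturbed mean functions with probability at least $1-\alpha-o(1)$. By Lemma A.3(b), the same holds under $P_0$. With $P_0$-probability at least $1-2\alpha-o(1)$, the band contains $m_0$ as well. Then $2\hat H(x_j)\ge\beta^4h^2W_\infty(x_j)$ for some $j$. $\square$

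**Proof of Theorem 4.** For $l\in\{0,1\}$ and $s\ge2$, put

$$a=\frac{1+\gamma}{1+l},\quad\rho=\rho_n(s,a),\quad b=\rho^{1/s},\quad\tau=\rho^{1/(1+l)},\quad\Gamma=\int_\tau^1y^{2l-\gamma}\,dy.$$

Then $\Gamma$ has order $1$, $\log(1/\rho)$ or $\rho^{2-a}$, according as $a<2$, $a=2$ or $a>2$. In every case,

$$nb\rho^2/\Gamma\asymp\log n,\qquad\sup_{\tau\le y\le1}y^{l-\gamma}=\max(1,\rho^{1-a})\le C\Gamma/\rho.\tag{A.12}$$

*Upper bound.* For bounded, compactly supported $G$, estimate $E\{Y^lG_b(X-x)\}$ by

$$n^{-1}\sum_iw_iY_i^l1(Y_i>\tau)G_b(X_i-x).$$

The bias is at most $C\tau^{1+l}=C\rho$. By (A.12), the variance is at most $C\Gamma/(nb)\le C\rho^2/\log n$, and each term divided by $n$ is at most $C\rho/\log n$ in absolute value. By Bernstein's inequality, with probability tending to one the error is at most $C\rho$ on a grid of mesh $1/n$. The same holds if the summands and the target carry an extra factor $Y$.

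If $t\ge2$, use $(l,s)=(0,t)$ and a kernel of order at least $t$ to estimate $f$ within $C\rho_n(t,1+\gamma)$. Use $(l,s)=(1,2)$ and $G=U$ to estimate $mf$, whose second derivative is bounded, within $C\rho_n\{2,(1+\gamma)/2\}$. The ratio estimates $m$ within $C\rho_n^*$. When $f\equiv1$, the second estimator suffices.

If $t<2$, use $(l,s)=(0,2)$ to estimate the five moments that define the population local linear fit with kernel $U$ and bandwidth $b$. The rescaled moment matrix has eigenvalues bounded below, since $f\ge1/C_0$. The population fit is within $Cb^2=C\rho$ of $m(x)$, and hence so is the estimated fit. In all cases, interpolation between grid points adds $O(1/n)$.

*Lower bound.* Take $(l,s)=(0,\max(t,2))$ or $(1,2)$, and let $p_0\equiv1$ on $[0,1]^2$. Put

$$q_0(y)=\rho\,\Gamma^{-1}y^{l-\gamma}1(\tau<y\le1),\qquad q(y)=q_0(y)-2^{2-l}q_0(2y).$$

A change of variables and (A.12) give

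$$\int y^{1-l}q=0,\qquad\frac\rho2\le\left|\int y^lq\right|\le\rho,\qquad\|q\|_\infty\le C,\qquad\int\pi q^2\le\frac{C\rho^2}{\Gamma}.$$

Fix $g\in C_c^\infty$ with $g(0)=1$ and $\int g=0$. For a small constant $c_0$, let $\psi_j=c_0g\{(x-x_j)/b\}q(y)$ on $k\asymp1/b$ disjoint intervals in $[a_0,b_0]$. On these intervals the perturbed laws have

$$f=1\pm c_0g\int q,\qquad mf=\frac12\pm c_0g\int yq.$$

Since $\rho=b^s$, one has $\|f-1\|_{C^t}\le Cc_0$ and $|m''|\le Cc_0$. If $l=1$, then $f\equiv1$. So the perturbed laws lie in $\mathcal R_t$ for small $c_0$.

The two values of $m(x_j)$ differ by at least a constant multiple of $c_0\rho$. Moreover $|\psi_j|\le Cc_0$, $nb\gg\log n$ and $\log k\asymp\log n$, while (A.12) gives $n\iint\pi\psi_j^2\le Cc_0^2\log n$. Lemma A.3(a) therefore applies for small $c_0$. The two choices of $(l,s)$ give the two terms of (2), and the second choice stays within the subclass $f\equiv1$. $\square$

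## References

Al-Sharadqah, A. and Mojirsheibani, M. (2018). A simple approach to construct confidence bands for a regression function with incomplete data. arXiv:1812.03150.

Armstrong, T. B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

Breunig, C. and Haan, P. (2018). Nonparametric regression with selectively missing covariates. arXiv:1810.00411.

Cai, L., Gu, L., Wang, Q. and Wang, S. (2020). Simultaneous confidence bands for nonparametric regression with partially missing covariates. arXiv:2003.00117.

Cristóbal, J. A. and Alcalá, J. T. (2000). Nonparametric regression estimators for length biased data. *J. Statist. Plann. Inference* **89**, 145–168.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87**, 376–382.

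Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145–170.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32**, 962–994.

Efromovich, S. (2011). Nonparametric regression with predictors missing at random. *J. Amer. Statist. Assoc.* **106**, 306–319.

Gaïffas, S. (2007). Sharp estimation in sup norm with random design. *Statist. Probab. Lett.* **77**, 782–794. Preprint version: arXiv:math/0509634.

Genovese, C. and Wasserman, L. (2008). Adaptive confidence bands. *Ann. Statist.* **36**, 875–905.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* **37**, 185–194.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737–743.

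Lawless, J. F., Kalbfleisch, J. D. and Wild, C. J. (1999). Semiparametric methods for response-selective and missing data problems in regression. *J. Roy. Statist. Soc. Ser. B* **61**, 413–438.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–2554.

Robins, J. M., Hsieh, F. and Newey, W. (1995). Semiparametric efficient estimation of a conditional density with missing or mismeasured covariates. *J. Roy. Statist. Soc. Ser. B* **57**, 409–424.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Wang, C. Y., Wang, S., Gutierrez, R. G. and Carroll, R. J. (1998). Local linear regression for generalized linear models with missing data. *Ann. Statist.* **26**, 1028–1050.
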